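# High-dimensional networks without false edges: the exact limit of conservative selection for possibly misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection rule should rarely report an edge that is not there, whatever the true network is. We determine exactly how much such a rule can discover when the number $p$ of Gaussian nodes exceeds the number $n$ of observations. If $n/p\to c<1$ and false edges have probability at most $\alpha$ for *every* covariance matrix, then the largest possible probability of finding a given true edge converges to

$$\Phi\big(\tau(c)-z_\alpha\big),\qquad \tau(c)^2=\tfrac12\Big(\log\frac1{1-c}-c\Big).$$

The limit depends neither on the strength of the edge nor on the rest of the network. For general hypotheses about the conditional covariance of a fixed set of nodes, $\tau$ is multiplied by an integer: the number of latent variables that separate the hypothesis from the truth. One polynomial-time rule, asymptotically valid uniformly over all covariance matrices, recovers an entire sparse network with the limiting probability above. It remains valid and optimal for a node that depends nonlinearly on the others. Conservative recovery with vanishing error is therefore possible if and only if $\lim n/p\ge1$, which includes sample sizes below $p$. The optimal statistic is based on the volume spanned by the observations.

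## 1 Introduction

An edge in a network is usually read as a finding: two variables are related, and the other measured variables do not account for this. With 320 nodes this is a claim about 318 other variables, and a study may have only 40 observations to support it. Waldorp (2026) argues that selection should then be conservative, so that the selected neighbourhood $\hat S$ lies in the true neighbourhood $S$ with high probability. This should require neither linearity nor an untestable lower bound on the edge weights. For nodes with few true neighbours, that paper proposes minimum description length (MDL) with a volume penalty.

Sparsity and bounded eigenvalues are assumptions too. They underlie the usual guarantees for selection and inference (Meinshausen and Bühlmann, 2006; Janková and van de Geer, 2015; Ren et al., 2015). Work on dense models retains other restrictions (Bradic et al., 2022; Lin et al., 2026). For instance, the minimax rate of Lu (2026) for one regression coefficient with $p>n$ requires fixed bounds on the spectrum. Here we ask what a rule can find if it must be conservative for every Gaussian network.

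The known answers are negative. Conditional independence is untestable for general continuous distributions (Shah and Peters, 2020). It is also untestable for Gaussian distributions with an infinite-dimensional conditioning variable, as Lundborg et al. (2022) deduce from an upper bound on the power in finite dimensions. Eldan (2015) proved that estimating a partial correlation takes a number of observations proportional to $p$, and Kong and Valiant (2018) obtained a similar bound for the residual variance. Wasserman et al. (2013) bounded the worst-case length of confidence intervals from below, and concluded that reliable inference without further assumptions requires $p<n$. These results do not identify the attainable power when $p$ is proportional to $n$.

Our contribution is to find this power exactly (Theorem 5.1), and to attain it for all edges at once without knowing the network (Theorem 5.2). In particular, with $n=p-o(p)$ observations, a rule that is conservative for all Gaussian networks can recover sparse networks whose edges are barely larger than $\sqrt{\log p/n}$. The sample partial correlation is not even defined in this regime.

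Our upper bound on the power refines Eldan's idea of comparing Wishart matrices with neighbouring degrees of freedom. The function $\tau$ also occurs in the scale-invariant power envelope of Onatski et al. (2013) for detecting a spike of unit size. The main work is the converse. We show that no covariance matrix can produce a spurious edge at a smaller loss of volume, and that this loss can be measured after the network has been estimated.

We describe the model in Section 2. In Section 3 we show how latent variables can be hidden in a large network, and in Section 4 we construct a rule that looks for them. Section 5 contains the main results and Section 6 evaluates them numerically. Proofs are in the appendices.

## 2 Conservative selection in the Gaussian graphical model

We observe $n$ independent copies of $X\sim N_p(0,\Sigma)$, where $\Sigma$ is any positive definite matrix. Let $\Theta=\Sigma^{-1}$. The partial correlations are $\rho_{ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$, and the edge set $E$ consists of the pairs with $\rho_{ij}\neq0$.

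We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$. Limits are for $n\to\infty$ unless stated otherwise.

### 2.1 Model misspecification

As in nodewise regression, we may also observe a node $Y$. Its conditional distribution given $X$ is arbitrary. Its neighbourhood $S$ consists of those $j$ for which $Y$ and $X_j$ are dependent given $X_{-j}$.

Fix a measurable $\phi:\mathbb R\to[-1,1]$, such as $\tanh$, and define the linear regression coefficients

$$\beta=\Theta\,\mathbb E[X\phi(Y)],\qquad \rho_{0j}=\beta_j/\sqrt{\theta_{jj}}.$$

If $j\notin S$, then $\beta_j=0$. This is because $\mathbb E[\phi(Y)\mid X]$ is then a function of $X_{-j}$, while $(\Theta X)_j$ is centred and independent of $X_{-j}$. For $Y=f(X^\top\gamma)+e$, with independent noise and strictly monotone $f$ and $\phi$, the vector $\beta$ is a non-zero multiple of $\gamma$ (Brillinger, 1982). This covers the linear and sigmoid models in Waldorp (2026).

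A rule $(\hat E,\hat S)$ is *conservative at level $\alpha$* if

$$\limsup_{n\to\infty}\ \sup\ \mathbb P\big(\hat E\not\subseteq E\ \text{ or }\ \hat S\not\subseteq S\big)\le\alpha, \tag{1}$$

where the supremum is over all $\Sigma$ and all distributions of $Y$ given $X$.

### 2.2 Hypotheses and latent variables

Let $W$ be a set of $m$ nodes, and let $Z$ be the other $q=p-m$ nodes. The edges within $W$ are determined by

$$\Gamma(\Sigma)=\operatorname{cov}(X_W\mid X_Z)=(\Theta_{WW})^{-1}.$$

We consider null hypotheses $\Gamma(\Sigma)\in\mathcal H$, where $\mathcal H$ is any set of positive definite matrices and $\Sigma$ is otherwise free. Let $\overline{\mathcal H}$ be its closure. If the truth is $\Sigma^*$, with $\Gamma^*=\Gamma(\Sigma^*)$, we define

$$k=\min\{\operatorname{rank}(\Gamma^*-\Gamma):\ \Gamma\in\overline{\mathcal H},\ \Gamma\preceq\Gamma^*\}. \tag{2}$$

This is the number of latent variables that must be added to a null model to reproduce $\Gamma^*$. Three examples follow.

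(a) Let $W=A\cup B$, and let the hypothesis be that no edge joins the disjoint sets $A$ and $B$. Then $k=\operatorname{rank}\Theta^*_{AB}$. Indeed, $\Gamma^*-\Gamma$ contains the block $\Gamma^*_{AB}$, which has this rank. Conversely, take a rank factorisation $\Theta^*_{AB}=F_1F_2^\top$ and put $F=(F_1^\top,-F_2^\top)^\top$. Then $\Gamma=(\Theta^*_{WW}+FF^\top)^{-1}$ attains it. In particular, **a single edge has $k=1$**.

(b) If the hypothesis is that $W$ contains no edges, then $k$ is the smallest number of common factors for $\Gamma^*$.

(c) If $m=1$ and the hypothesis is that the residual variance is at most $\sigma_0^2<\Gamma^*$, then $k=1$.

## 3 Hidden variables and the volume of the data

An edge can be imitated by a common cause, and this cause can be a linear combination of the other nodes with very small variance. Those nodes then lie close to a hyperplane. With more observations than nodes the hyperplane is visible. With fewer, the observations lie in a hyperplane anyway, but the volume that they span is slightly too small.

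For an $n\times n$ Gram matrix $K$, define the scale-corrected log volume

$$V(K)=\tfrac12(\log\det K-\operatorname{tr}K).$$

Let $\mathcal W_\nu$ be the $n\times n$ Wishart distribution with $\nu>n-1$ degrees of freedom and mean $I$. Its density is

$$(\det K)^{-(n+1)/2}\exp\{\nu V(K)-\Psi_n(\nu)\},$$

where $\Psi_n$ is the log normalising constant. The dimension $\nu$ is thus the natural parameter of an exponential family with sufficient statistic $V$. Let $\mathrm{Pow}_\alpha(n,q,k)$ be the power of the level-$\alpha$ Neyman–Pearson test of $\mathcal W_{q-k}$ against $\mathcal W_q$, which rejects for large $V$.

**Proposition 3.1** (Hiding latent variables). *Let $k$ be as in (2), and let $n\le q-k$. Every test with level $\alpha$ over $\{\Sigma:\Gamma(\Sigma)\in\mathcal H\}$ has power at $\Sigma^*$ at most*

$$\mathrm{Pow}_\alpha(n,q,k)\le\alpha+\frac{k(n+2)}{4(q-k-n+1)}. \tag{3}$$

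*If $k$ is fixed and $n/q\to c\in[0,1)$, then $\mathrm{Pow}_\alpha(n,q,k)\to\Phi(k\tau(c)-z_\alpha)$.*

The proof is in Appendix A. It also has an interpretation in terms of description length. A limit of mixtures of networks without the edge gives a code whose expected length exceeds that of the true code by only $\tau(c)^2/2+o(1)$ nats. At $p=2n$ this is $0.07$ bits for the entire dataset, however strong the edge is.

## 4 Certifying a network by its volume

We now construct a rule that attains this bound. Assume $n/p\to c\in(0,1)$. Put $r=\sqrt{\log p/n}$, and fix any sequence $\ell\to\infty$ with $\ell\le\log n$.

The first $2\lceil n/\ell\rceil$ observations are used to compute a pilot estimate $\hat\Theta$, by any method, including MDL or the lasso. We call the pilot *admissible* if it is positive definite, has condition number at most $\log n$, and has at most $n^{1/6}$ non-zero entries per row. Of the other observations we keep $N$, the largest available multiple of four. Put $c_N=N/p$.

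The whitened vector $\tilde X=\hat\Theta^{1/2}X$ has covariance matrix $\Lambda=I+\Delta$, so $\Delta$ is the error of the pilot. Define

$$a_0=\mathbb E[\tilde X\phi(Y)],\qquad a_j=\hat\Theta^{1/2}e_j/\sqrt{\hat\theta_{jj}}\quad(1\le j\le p),$$

where the expectation is conditional on the pilot. For $1\le i<j$ we have

$$a_i^\top\Lambda^{-1}a_j=\frac{\theta_{ij}}{(\hat\theta_{ii}\hat\theta_{jj})^{1/2}},\qquad a_0^\top\Lambda^{-1}a_i=\frac{\beta_i}{\hat\theta_{ii}^{1/2}}. \tag{4}$$

For all $i,j\ge0$,

$$a_i^\top\Lambda^{-1}a_j=a_i^\top(I-\Delta)a_j+(\Delta a_i)^\top\Lambda^{-1}(\Delta a_j). \tag{5}$$

The first term is the basis of the de-sparsified estimator of Janková and van de Geer (2015). It is easy to estimate, and so is each $\|\Delta a_j\|^2$. The only obstacle is that $\Lambda$ may have a very small eigenvalue.

Split the $N$ observations into four equal blocks. In block $t$, let $\hat\Delta_t$ be the average of $\tilde X\tilde X^\top-I$, and let $a_{0,t}$ be the average of $\tilde X\phi(Y)$. Put $a_{j,t}=a_j$ for $j\ge1$. Let $\Pi$ be the orthogonal projection onto

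$$\mathcal L=\{\hat\Theta^{-1/2}H\hat\Theta^{-1/2}:\ H=H^\top,\ H_{ij}=0\text{ whenever }\hat\theta_{ij}=0\}.$$

We first make four checks of fit:

- (C1) $\|\hat\Delta_1\|\le9/c_N$;
- (C2) $\langle\hat\Delta_1,\hat\Delta_2\rangle\le n^{1/5}$;
- (C3) $\|\Pi\hat\Delta_1\|\le n^{-2/9}$;
- (C4) $a_{j,3}^\top\hat\Delta_1\hat\Delta_2a_{j,4}\le\ell^{1/3}r$ for $0\le j\le p$.

Next, with $\tilde{\mathbf X}$ the $N\times p$ whitened data matrix, we compute

$$T=V(\tilde{\mathbf X}\tilde{\mathbf X}^\top/p)-\Psi_N'(p)+\frac{c_N^2}{4}\langle\Pi\hat\Delta_1,\Pi\hat\Delta_2\rangle. \tag{6}$$

The last term is essential. Errors in the weights of the pilot lower the volume by an amount that typically diverges, whereas a hidden variable lowers it by only $\tau(c)^2$. The last term restores the first loss, and (C3) prevents it from restoring the second.

**The volume rule.** Report nothing unless the pilot is admissible, (C1)–(C4) hold, and

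$$T>\tau(c_N)z_\alpha-\tau(c_N)^2. \tag{7}$$

If they all hold, select the pairs $0\le i<j\le p$ for which

$$|t_{ij}|>\ell r,\qquad t_{ij}=a_{i,3}^\top(I-\hat\Delta_1)a_j.$$

The pairs with $i\ge1$ form $\hat E$, and those with $i=0$ give $\hat S$.

## 5 Optimal selection in high dimensions

We first show that Proposition 3.1 is sharp for every hypothesis and every true network.

**Theorem 5.1** (Maximal power). *Fix $m$, $\mathcal H$ and $\Gamma^*$, with $1\le k<\infty$ in (2). Let $\Sigma_n^*$ be any covariance matrices with $\Gamma(\Sigma_n^*)=\Gamma^*$, and let $n/p\to c\in[0,\infty)$. The largest power at $\Sigma^*_n$, among tests with level $\alpha$ over all $\Sigma$ with $\Gamma(\Sigma)\in\mathcal H$, converges to*

$$\begin{cases}\Phi\big(k\,\tau(c)-z_\alpha\big),&c<1,\\ 1,&c\ge1.\end{cases}$$

The proof is in Appendix D. At a given $c$ the possible powers form a discrete set, and effect sizes matter only through the integer $k$.

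The test in Theorem 5.1 may be tailored to $\Sigma_n^*$. For sparse networks, not knowing $\Sigma_n^*$ costs nothing, and neither does selecting all edges at once. For $M>1$, let $\mathcal G_n(M)$ consist of the precision matrices with eigenvalues in $[1/M,M]$, at most $n^{1/6}$ non-zero entries per row, and $|\rho_{ij}|\ge3\ell r$ on every edge.

**Theorem 5.2** (One rule for the entire network). *Let $n/p\to c\in(0,1)$.*

*(a) With any pilot, the volume rule is conservative at level $\alpha$.*

*(b) There is a polynomial-time pilot such that, for every $M$, uniformly over $\Theta\in\mathcal G_n(M)$ and all distributions of $Y$ given $X$,*

$$\mathbb P\Big(\hat E=E\ \text{ and }\ \{j:|\rho_{0j}|\ge3\ell r\}\subseteq\hat S\subseteq S\Big)\ge\Phi(\tau(c)-z_\alpha)-o(1).$$

*(c) Every rule that is conservative at level $\alpha$ satisfies, uniformly over all $\Sigma$ and $\{i,j\}\in E$,*

$$\mathbb P(\{i,j\}\in\hat E)\le\Phi(\tau(c)-z_\alpha)+o(1).$$

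*The same bound holds for $\mathbb P(j\in\hat S)$ whenever $Y$ given $X$ has a density with respect to a $\sigma$-finite measure.*

The proof is in Appendix E. The class $\mathcal G_n(M)$ enters only the statement about power. Even there, the neighbourhood of $Y$ may be dense and may contain arbitrarily weak edges.

**Corollary 5.3** (The interpolation point). *Let $n/p\to c\in(0,\infty)$. A rule that satisfies (1) with $\alpha=0$ and has $\mathbb P(\hat E=E)\to1$ uniformly over $\mathcal G_n(M)$ exists if and only if $c\ge1$.*

For comparison, at $n=p$ the classical $t$-test for a partial correlation has one degree of freedom. Its power at a vanishing partial correlation tends to its level.

### 5.1 Groups of edges

When $p$ is much larger than $n$, single edges are out of reach, but connections between large groups of nodes are not. Let $\hat\Theta$ be any positive definite matrix independent of the sample. Compute $\hat R=\langle\hat\Delta_1,\hat\Delta_2\rangle$ from two halves of the sample, a variant of the statistic of Cai and Ma (2013). For disjoint $A$ and $B$, let $\hat k_\rho(A,B)$ be the number of singular values of $\hat\Theta_{AA}^{-1/2}\hat\Theta_{AB}\hat\Theta_{BB}^{-1/2}$ that are at least $\rho$.

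**Proposition 5.4.** *There is a constant $C_\alpha$ such that the following holds for all $p$, all $\Sigma$ and all even $n\ge C_\alpha$. With probability at least $1-\alpha$, simultaneously for all $A$, $B$ and $\rho\in(0,1)$,*

$$\operatorname{rank}\Theta_{AB}\ge\hat k_\rho(A,B)-\frac{8\hat R+C_\alpha p/n}{\rho^2}.$$

*If $\hat\Theta=\Theta$, then $\hat R\le C_\alpha p/n$ on the same event.*

The proof is in Appendix D. The rank is a lower bound on the number of edges between $A$ and $B$. Suppose that $|A|+|B|\le p/2$ and that the true normalised block has rank $k$, with its non-zero singular values bounded away from zero. By (3) and Proposition 5.4, the best test against this alternative needs a number of observations of exact order $p/k$.

## 6 Numerical illustration

Table 1 evaluates the limit in Theorem 5.1. The entries are values of the formula, not simulation results.

| $n/p$ | 0.1 | 0.5 | 0.9 | 0.99 | 0.999 |
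|---|---|---|---|---|---|
| $\tau$ | 0.052 | 0.311 | 0.837 | 1.344 | 1.719 |
| power, $k=1$ | 0.056 | 0.091 | 0.210 | 0.382 | 0.529 |
| power, $k=3$ | 0.068 | 0.238 | 0.807 | 0.992 | 1.000 |

*Table 1. Maximal asymptotic power at $\alpha=0.05$.*

For 40 observations and 320 nodes, the largest setting in Waldorp (2026), the finite-sample bound (3) limits the power for any edge to $0.088$. With $n$ fixed and $p\to\infty$, the bound tends to $\alpha$. In that regime, a rule whose false positive probability vanishes for all Gaussian networks must therefore miss each true edge with probability tending to one.

## 7 Conclusion and discussion

We determined how much conservative selection can achieve when the covariance matrix is unrestricted. When the nodes outnumber the observations, the only asymptotically relevant difficulty is a common cause hidden in a direction of small variance. The volume of the data is the optimal statistic for excluding it. Estimating a sparse network, selecting many edges and allowing a nonlinear node cause no further loss of power.

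For practice, the power for single edges is low unless $n/p$ is very close to one. A method that regularly finds edges at $p=10n$ necessarily relies on restrictions on the true network. Statements about groups of edges need far fewer observations.

The level in Theorem 5.2 is asymptotic, and the thresholds were chosen for the proof, not for small samples. The degree bound $n^{1/6}$ has not been optimised. Normality of $X$ is used throughout, and we do not know the corresponding limit when all nodes are non-Gaussian.

## Appendix

## A Hiding latent variables (Section 3)

**Lemma A.1** (Distribution of the volume). *For $\nu>n-1$,*

$$\Psi_n''(\nu)\le\frac{(n+2)^2}{4(\nu-n+1)^2}.$$

*If $n/q\to c\in(0,1)$ and $\tau=\tau(c)$, then $\Psi_n''(q+t)\to\tau^2$ uniformly for bounded $t$. Under $\mathcal W_{q-k}$, with $k\ge0$ fixed, $V-\Psi_n'(q)$ converges in distribution to $N(-k\tau^2,\tau^2)$.*

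*Proof.* Let $\psi_1$ be the trigamma function, which satisfies $1/x\le\psi_1(x)\le1/x+1/x^2$. The Wishart normalising constant gives

$$\Psi_n''(\nu)=\sum_{i=0}^{n-1}\Big[\tfrac14\psi_1\Big(\frac{\nu-i}2\Big)-\frac1{2\nu}\Big]=\sum_{i=0}^{n-1}\Big[\frac{i}{2\nu(\nu-i)}+\frac{\vartheta_i}{(\nu-i)^2}\Big]$$

with $\vartheta_i\in[0,1]$. This is at most $n(n+3)/\{4(\nu-n+1)^2\}$. For $\nu=q+t$ it converges to $\frac12\int_0^c x(1-x)^{-1}dx=\tau^2$. The cumulant generating function

$$\Psi_n(q-k+t)-\Psi_n(q-k)-t\Psi_n'(q)$$

therefore converges to $-k\tau^2t+\tau^2t^2/2$. ∎

*Proof of Proposition 3.1.* Apply the invertible transformation

$$X_W\mapsto(\Gamma^*)^{-1/2}\big(X_W-\Sigma^*_{WZ}(\Sigma^*_{ZZ})^{-1}X_Z\big),\qquad X_Z\mapsto(\Sigma^*_{ZZ})^{-1/2}X_Z. \tag{8}$$

It replaces each $\Gamma$ by $(\Gamma^*)^{-1/2}\Gamma(\Gamma^*)^{-1/2}$ and preserves $k$. So we may assume $\Sigma^*=I$. Choose $\Gamma\in\overline{\mathcal H}$ with $I-\Gamma=LL^\top$, where $L$ has $k$ columns.

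Take $\Gamma'\in\mathcal H$, $\varepsilon>0$ and an orthogonal $q\times q$ matrix $O$. With independent $g\sim N(0,I_{q-k})$, $\xi\sim N(0,I_k)$ and $e\sim N(0,\Gamma')$, put

$$X_Z=O\begin{pmatrix}\sqrt{q/(q-k)}\,g\\ \varepsilon\xi\end{pmatrix},\qquad X_W=L\xi+e. \tag{9}$$

Since $X_Z$ determines $\xi$, this is a non-degenerate Gaussian distribution with conditional covariance $\Gamma'$. It satisfies the null hypothesis.

Now draw $O$ uniformly, once for the whole sample. Let $G$ and $\Xi$ contain the $n$ copies of $g$ and $\xi$ as rows. Then

$$K=\mathbf X_Z\mathbf X_Z^\top/q=GG^\top/(q-k)+\varepsilon^2\Xi\Xi^\top/q.$$

The first term has distribution $\mathcal W_{q-k}$ and is independent of $(\Xi,\mathbf X_W)$. Translation of a density is continuous in $L^1$. Letting $\varepsilon\to0$ and then $\Gamma'\to\Gamma$, the distribution of $(\mathbf X_W,K)$ therefore converges in total variation to $N(0,I_m)^{\otimes n}\otimes\mathcal W_{q-k}$.

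Given $(\mathbf X_W,K)$, we have $\mathbf X_Z=(qK)^{1/2}U^\top$, where $U$ is a uniformly distributed $q\times n$ matrix with orthonormal columns. The same holds under the true distribution $P^*$, where $K\sim\mathcal W_q$. So the mixtures converge in total variation to a distribution $P_0$ with

$$\frac{dP^*}{dP_0}=\frac{d\mathcal W_q}{d\mathcal W_{q-k}}(K)\propto e^{kV(K)}.$$

Any level-$\alpha$ test has level $\alpha$ under $P_0$. By the Neyman–Pearson lemma its power is at most $\mathrm{Pow}_\alpha(n,q,k)$.

The Kullback–Leibler divergence $\mathrm{KL}(P^*\|P_0)$ equals $\frac12k^2\Psi_n''(\nu)$ for some $\nu\in[q-k,q]$. Pinsker's inequality and Lemma A.1 give (3). The limit follows from Lemma A.1 if $kc>0$, and from (3) otherwise. ∎

**Lemma A.2** (Nonlinear node). *Let $n\le p-2$, and suppose that the true distribution of $Y$ given $X$ has a density with respect to a $\sigma$-finite measure. A test of $j\notin S$ with level $\alpha$ over all models of Section 2.1 has power at most $\mathrm{Pow}_\alpha(n,p-1,1)$.*

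*Proof.* Apply (8) with $W=\{j\}$. This preserves the hypothesis $j\notin S$. Write $f(y\mid x_j,x_Z)$ for the true conditional density.

Generate $(\xi,X_Z)$ as in (9) with $k=1$. Draw $Y$ from $f(\cdot\mid\xi,X_Z)$, and put $X_j=\xi+\delta e$ with independent $e\sim N(0,1)$. Since $\xi$ is a function of $X_Z$, we have $j\notin S$.

After mixing over $O$ and letting $\varepsilon\to0$, the sample of $(\xi,X_Z)$ converges in total variation to $P_0$, as above. Appending $Y$ preserves this convergence. The limit has a density, so replacing $\xi$ by $\xi+\delta e$ has a vanishing effect in total variation as $\delta\to0$. The factors $f$ cancel from the likelihood ratio, which is again proportional to $e^{V(K)}$. ∎

## B The volume under an arbitrary covariance matrix (Section 4)

Let $h(x)=x-\log(1+x)$. Note that $h\ge0$ and $h(-c)=2\tau(c)^2$.

**Lemma B.1** (Loss of volume). *Let $G$ be an $N\times p$ standard Gaussian matrix with $c_N\to c\in(0,1)$. Let $\Lambda=I+\Delta\succ0$ be deterministic, with $R=\|\Delta\|_F^2=o(p^{1/3})$. Put*

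$$D=V(G\Lambda G^\top/p)-V(GG^\top/p).$$

*(a) We have $D\le-\frac12\operatorname{tr}h(c_N\Delta)+o_P(1)$.*

*(b) If also $\|\Delta\|R\to0$ and $\operatorname{tr}\Delta=o(\sqrt p)$, then $D=-c_N^2R/4+o_P(1)$.*

*Proof.* By rotation invariance we may take $\Lambda$ diagonal, with entries $\lambda_j=1+\delta_j$. The matrix $U=G^\top(GG^\top)^{-1/2}$ is distributed as the first $N$ columns of a uniform element of $SO(p)$. The variable $\operatorname{tr}(G\Delta G^\top)/p$ has mean $c_N\operatorname{tr}\Delta$ and variance $2NR/p^2\to0$. Hence

$$2D=\log\det(U^\top\Lambda U)-c_N\operatorname{tr}\Delta+o_P(1). \tag{10}$$

*Concentration.* Put $\varepsilon=p^{-1/3}$, and let $\Lambda'=I+\Delta'$ have entries $\lambda_j'=1+\delta_j'=\max(\lambda_j,\varepsilon)$. Then

$$F(U):=\log\det(U^\top\Lambda'U)\ge\log\det(U^\top\Lambda U).$$

For antisymmetric $A$, the derivative of $F(e^{tA}U)$ at zero is

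$$2\operatorname{tr}\{(U^\top\Lambda'U)^{-1}U^\top\Delta'AU\},$$

because the contribution of the antisymmetric matrix $U^\top AU$ vanishes. Its absolute value is at most $2\varepsilon^{-1}\sqrt R\,\|A\|_F$. So $F$ has Lipschitz constant $O(\sqrt R/\varepsilon)$ on $SO(p)$.

An $L$-Lipschitz function on $SO(p)$ has variance $O(L^2/p)$ (Vershynin, 2018, Theorem 5.2.7). Thus $\operatorname{var}F=O(Rp^{-1/3})\to0$. By Jensen's inequality,

$$F=\mathbb EF+o_P(1)\le\log\mathbb Ee^F+o_P(1). \tag{11}$$

*The expected determinant.* By the Cauchy–Binet formula and exchangeability of the rows of $U$,

$$\mathbb Ee^F=\binom pN^{-1}\sum_{|J|=N}\prod_{j\in J}\lambda_j'.$$

Let $B_j$ be independent Bernoulli variables with means $w_j=c_N\lambda_j'/(1+c_N\delta_j')$. Since $1-w_j=(1-c_N)/(1+c_N\delta'_j)$, we obtain the identity

$$\mathbb Ee^F=\frac{\mathbb P(\sum_jB_j=N)}{\mathbb P(\mathrm{Bin}(p,c_N)=N)}\prod_j(1+c_N\delta_j'). \tag{12}$$

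We have $|w_j-c_N|\le|\delta_j|$, and so

$$v:=\sum_jw_j(1-w_j)=pc_N(1-c_N)+O(\sqrt{pR}).$$

Fourier inversion gives

$$\mathbb P\Big(\sum_jB_j=N\Big)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos t)}dt=\frac{1+o(1)}{\sqrt{2\pi v}}.$$

By Stirling's formula, the ratio in (12) is therefore at most $1+o(1)$.

The truncation changes at most $4R$ terms of $\sum_j\log(1+c_N\delta_j)$, each by at most $\varepsilon/(1-c_N)$, and $R\varepsilon\to0$. Combining this with (10)–(12) proves (a).

*Part (b).* Since $\|\Delta\|^3\le\|\Delta\|R\to0$, there is eventually no truncation. With $Q=UU^\top$,

$$F=\operatorname{tr}(Q\Delta)-\tfrac12\sum_{i,j}\delta_i\delta_jQ_{ij}^2+O(\|\Delta\|R).$$

The entry $Q_{ii}$ has a beta distribution with mean $c_N$ and second moment $c_N^2+O(1/p)$. For $i\ne j$, the moments $\mathbb EQ_{ij}^2$ have a common value. It is $O(1/p)$, because $\sum_jQ_{ij}^2\le1$. Therefore

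$$\mathbb EF=c_N\operatorname{tr}\Delta-\tfrac12c_N^2R+O\big(\{R+(\operatorname{tr}\Delta)^2\}/p\big)+o(1).$$

Now apply (10) and the equality in (11). ∎

## C The checks of fit (Section 4)

We condition on an admissible pilot. The lemmas concern arbitrary sequences of pilots and true distributions, so their conclusions are uniform. We use only that $n\asymp p$ and $c_N\to c\in(0,1)$, and we write $\tau=\tau(c)$.

**Lemma C.1** (Estimation errors). *Suppose $\|\Lambda\|\le20/c$. With probability tending to one, for all relevant $i$ and $j$,*

$$|t_{ij}-a_i^\top(I-\Delta)a_j|\le Cr,\qquad \big|a_{j,3}^\top\hat\Delta_1\hat\Delta_2a_{j,4}-\|\Delta a_j\|^2\big|\le Cr, \tag{13}$$

$$\|\Pi(\hat\Delta_1-\Delta)\|\le Cn^{1/6}r\log n. \tag{14}$$

*Moreover, $\langle\hat\Delta_1,\hat\Delta_2\rangle=\|\Delta\|_F^2+O_P(1)$. If $\|\Delta\|_F^2=o(n)$, then $\langle\Pi\hat\Delta_1,\Pi\hat\Delta_2\rangle=\|\Pi\Delta\|_F^2+o_P(1)$.*

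*Proof.* Put $\mathcal E_t=\hat\Delta_t-\Delta$. For fixed $A$ and $u$, the variables $\langle A,\mathcal E_t\rangle$ and $u^\top(a_{0,t}-a_0)$ are averages of independent centred terms. Their sub-exponential norms are $O(\|A\|_F)$ and $O(\|u\|)$, the latter because $|\phi|\le1$. By Bernstein's inequality, each of

$$|\langle A,\mathcal E_t\rangle|\le Cr\|A\|_F,\qquad |u^\top(a_{0,t}-a_0)|\le Cr\|u\| \tag{15}$$

fails with probability at most $p^{-3}$.

With probability tending to one, all $\|\hat\Delta_t\|$ are bounded by a constant (Vershynin, 2018, Theorem 4.4.5). Also $\|a_{0,t}\|^2\le\|I+\hat\Delta_t\|$, $\|a_0\|^2\le\|\Lambda\|$, and $\|a_j\|=1$ for $j\ge1$. The random factors of each product in (13) come from different blocks. Replace them by their means one at a time, applying (15) conditionally on the other blocks. A union bound over $O(p^2)$ events gives (13).

Write $\Pi\mathcal E_1=\hat\Theta^{-1/2}H\hat\Theta^{-1/2}$. Then

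$$H_{ij}=(\hat\theta_{ii}\hat\theta_{jj})^{1/2}\langle\Pi(a_ia_j^\top),\mathcal E_1\rangle.$$

By (15), all entries are at most $Cr\|\hat\Theta\|$ in absolute value. Each row of $H$ has at most $n^{1/6}$ non-zero entries, and $\|\hat\Theta\|\|\hat\Theta^{-1}\|\le\log n$. This gives (14).

Finally, for an orthogonal projection $\Pi'$ onto a space of dimension $d$,

$$\langle\Pi'\hat\Delta_1,\Pi'\hat\Delta_2\rangle-\|\Pi'\Delta\|_F^2=\langle\Pi'\Delta,\mathcal E_1+\mathcal E_2\rangle+\langle\Pi'\mathcal E_1,\mathcal E_2\rangle.$$

Since $\operatorname{var}\langle A,\mathcal E_t\rangle\le C\|A\|_F^2/n$, this has second moment $O(\|\Delta\|_F^2/n+d/n^2)$. For the identity we use $d\le p^2$ and $\|\Delta\|_F^2=O(p)$. For $\Pi$ we use $d\le pn^{1/6}$. ∎

We call a pilot and a distribution *regular* if

$$\|\Lambda\|\le\frac{20}c,\quad\|\Delta\|_F^2\le2n^{1/5},\quad\|\Pi\Delta\|\le2n^{-2/9},\quad\max_{0\le j\le p}\|\Delta a_j\|^2\le2\ell^{1/3}r.$$

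**Lemma C.2** (Small eigenvalues cannot be compensated).

*(a) Along a sequence that is never regular, (C1)–(C4) all hold with probability tending to zero.*

*(b) Along a regular sequence in which $k$ eigenvalues of $\Lambda$ tend to zero,*

$$T\le T_0-k\tau^2+o_P(1),$$

*where $T_0$ converges in distribution to $N(0,\tau^2)$.*

*Proof.* (a) If $\|\Lambda\|>20/c$, then the sample variance along the leading eigenvector is $(1+o_P(1))\|\Lambda\|$, and (C1) fails. Otherwise Lemma C.1 applies. The statistics in (C2)–(C4) then differ from their population values by amounts of smaller order than their thresholds.

(b) Write $\tilde{\mathbf X}=G\Lambda^{1/2}$ and $T_0=V(GG^\top/p)-\Psi_N'(p)$. Lemma A.1 gives the limit of $T_0$. By Lemmas B.1(a) and C.1,

$$T\le T_0-\tfrac12\Big\{\operatorname{tr}h(c_N\Delta)-\tfrac12c_N^2\|\Pi\Delta\|_F^2\Big\}+o_P(1). \tag{16}$$

Put $g(x)=h(x)-x^2/2$, so that $g'(x)=-x^2/(1+x)$. For $s\in[0,1]$ let $\Delta(s)=\Delta-s\Pi\Delta$. We have $\|\Delta(s)\|_F\le\|\Delta\|_F$, and the eigenvalues of $c_N\Delta(s)$ eventually exceed $-(1+c)/2$. Hence

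$$\Big|\frac d{ds}\operatorname{tr}g(c_N\Delta(s))\Big|=c_N\big|\operatorname{tr}\{g'(c_N\Delta(s))\,\Pi\Delta\}\big|\le C\|\Delta\|_F^2\|\Pi\Delta\|=O(n^{-1/45}).$$

Since $\|\Delta\|_F^2=\|\Pi\Delta\|_F^2+\|\Delta(1)\|_F^2$, the expression in braces in (16) equals $\operatorname{tr}h(c_N\Delta(1))+o(1)$. By Weyl's inequality, $k$ eigenvalues of $\Delta(1)$ tend to $-1$. As $h\ge0$, the expression is at least $kh(-c)-o(1)=2k\tau^2-o(1)$. ∎

## D Maximal power (Section 5)

*Proof of Theorem 5.1.* For $c<1$ the upper bound is Proposition 3.1. For $c=0$ it is attained by rejecting at random.

Let $0<c<1$. By (8) we may assume $\Sigma_n^*=I$. Take $\hat\Theta=I$ and $\phi=0$, so that $\Lambda=\Sigma$ and $a_j=e_j$. Fix $\alpha'<\alpha$, and reject if (C1)–(C4) hold and

$$T>\tau z_{\alpha'}-k\tau^2.$$

*Power.* At $\Sigma=I$ we have $\|I+\hat\Delta_1\|\to(1+2/\sqrt c)^2<9/c$ in probability, so (C1) holds with probability tending to one. By Lemma C.1 the other checks do too, and $T=T_0+o_P(1)$. The power tends to $\Phi(k\tau-z_{\alpha'})$.

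*Level.* Take any sequence of null distributions. By Lemma C.2(a) and passing to subsequences, we may assume that it is regular. Then $\Sigma_{WW}\to I$ and $\|\Sigma_{ZW}\|\to0$.

We claim that the $k$th smallest eigenvalue of $\Sigma$ tends to zero. If not, it is at least some $\varepsilon>0$ along a subsequence. By interlacing, at most $k-1$ eigenvalues of $\Sigma_{ZZ}$ are then below $\varepsilon$. Separating these eigenvalues gives

$$\Gamma(\Sigma)=\Sigma_{WW}-\Sigma_{WZ}\Sigma_{ZZ}^{-1}\Sigma_{ZW}=I-A_n+o(1),$$

where $A_n\succeq0$ has rank at most $k-1$. The $A_n$ are bounded because $\Gamma(\Sigma)\succ0$. A limit point $A$ has $I-A\in\overline{\mathcal H}$ and rank at most $k-1$, contradicting (2).

Lemma C.2(b) now bounds the rejection probability by $\alpha'+o(1)$. The test thus has level $\alpha$ for all large $n$. Letting $\alpha'\uparrow\alpha$ proves the result for $c<1$.

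For $c\ge1$, use only $\lfloor c'p\rfloor$ observations and let $c'\uparrow1$. ∎

*Proof of Proposition 5.4.* Put $R=\|\Delta\|_F^2$. Gaussian fourth moments give $\mathbb E\hat R=R$ and

$$\operatorname{var}\hat R=\frac8n\operatorname{tr}\{(\Lambda\Delta)^2\}+\frac8{n^2}\big\{(\operatorname{tr}\Lambda^2)^2+\operatorname{tr}\Lambda^4\big\}\le C\Big\{\frac{R+R^2}n+\frac{(p+R)^2}{n^2}\Big\}.$$

By Chebyshev's inequality, for $n\ge C_\alpha$ we have $|\hat R-R|\le R/2+C_\alpha'p/n$ with probability at least $1-\alpha$. On this event $4R\le8\hat R+8C'_\alpha p/n$, and $\hat R\le C_\alpha'p/n$ if $R=0$.

If $|1/\lambda-1|\ge\rho$, then $|\lambda-1|\ge\rho/2$. So $\Lambda^{-1}=I+D_1+D_2$, with $\|D_1\|<\rho$ and $\operatorname{rank}D_2\le4R/\rho^2$.

Let $U_A=(\hat\Theta^{1/2})_{\cdot A}\hat\Theta_{AA}^{-1/2}$, and define $U_B$ likewise. Both have orthonormal columns, and $U_A^\top U_B$ has $\hat k_\rho(A,B)$ singular values of at least $\rho$. Hence $U_A^\top(I+D_1)U_B$ has rank at least $\hat k_\rho(A,B)$. Since

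$$U_A^\top\Lambda^{-1}U_B=\hat\Theta_{AA}^{-1/2}\Theta_{AB}\hat\Theta_{BB}^{-1/2},$$

we obtain $\operatorname{rank}\Theta_{AB}\ge\hat k_\rho(A,B)-4R/\rho^2$. ∎

## E Selection of the entire network (Section 5)

*Proof of Theorem 5.2(a).* Condition on the pilot, and take any sequence of admissible pilots and true distributions. Passing to subsequences leaves three cases.

1. The sequence is never regular. By Lemma C.2(a), nothing is reported with probability tending to one.
2. It is regular and $\lambda_{\min}(\Lambda)<\ell^{-1/3}$. By Lemma C.2(b) with $k=1$, the probability of (7) is at most $\alpha+o(1)$.
3. It is regular and $\lambda_{\min}(\Lambda)\ge\ell^{-1/3}$. By (5) and (13), with probability tending to one,

$$\max_{i<j}|t_{ij}-a_i^\top\Lambda^{-1}a_j|\le Cr+2\ell^{2/3}r\le\ell r. \tag{17}$$

In the last case, (4) shows that no false edge or false neighbour is selected. The bound is uniform over pilots, so it also holds unconditionally. ∎

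*Proof of Theorem 5.2(b).* We use the following result of Ren et al. (2015). From $n_0$ observations, their scaled-lasso estimator $\check\Theta$ is symmetric, is computable in polynomial time, and satisfies

$$\max_{i,j}|\check\theta_{ij}-\theta_{ij}|\le C_M\max\big\{d\log p/n_0,\ \sqrt{\log p/n_0}\big\}$$

with probability tending to one. This holds uniformly over matrices with eigenvalues in $[1/M,M]$ and at most $d=o(n_0/\log p)$ non-zero entries per row.

*The pilot.* Take $n_0=\lceil n/\ell\rceil$, so the error is $O(\sqrt\ell\,r)$. Set to zero the off-diagonal entries of $\check\Theta$ of absolute value at most $\ell^{3/4}r$. With probability tending to one, the result has the support of $\Theta$. Writing $\lesssim$ for inequality up to constants and powers of $\log n$, we then have

$$\|\check\Theta-\Theta\|\lesssim n^{-1/3},\qquad\|\check\Theta-\Theta\|_F\lesssim n^{1/12}. \tag{18}$$

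Let $\hat\Sigma$ be the average of $XX^\top$ over another $n_0$ observations. Put $\hat\Theta=s\check\Theta$ with $s=p/\operatorname{tr}(\check\Theta\hat\Sigma)$. We have

$$\operatorname{tr}(\check\Theta\hat\Sigma)=\operatorname{tr}(\check\Theta\Sigma)+O_P(\sqrt\ell),\qquad|\operatorname{tr}(\check\Theta\Sigma)-p|\lesssim n^{1/12}\sqrt p.$$

Thus, with probability tending to one, $|s-1|\lesssim n^{1/12}/\sqrt p$ and $|\operatorname{tr}\Delta|\le\ell$. On this event $\hat\Theta$ also satisfies (18) and is admissible. We condition on such a pilot.

*The checks.* The matrix

$$B=\Lambda^{-1}-I=\hat\Theta^{-1/2}(\Theta-\hat\Theta)\hat\Theta^{-1/2}$$

lies in $\mathcal L$, and $\Delta=-B+B^2\Lambda$. Therefore

$$\|\Delta\|\lesssim n^{-1/3},\qquad\|\Delta\|_F^2\lesssim n^{1/6},\qquad\|\Delta-\Pi\Delta\|_F\le\|B^2\Lambda\|_F\lesssim n^{-1/4}.$$

It follows that $\|\Pi\Delta\|\lesssim n^{-1/4}$ and $\max_j\|\Delta a_j\|^2\lesssim n^{-2/3}$. By Lemma C.1, (C2)–(C4) hold with probability tending to one. So does (C1), as in Appendix D, since $\|\Delta\|\to0$.

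*The volume.* Lemmas B.1(b) and C.1 give

$$T=T_0-\tfrac14c_N^2\|\Delta-\Pi\Delta\|_F^2+o_P(1)=T_0+o_P(1).$$

So the probability of (7) tends to $\Phi(\tau-z_\alpha)$.

Finally, (17) holds with probability tending to one, and $|a_i^\top\Lambda^{-1}a_j|=(1+o(1))|\rho_{ij}|$ uniformly by (4). When the rule reports, it therefore selects every pair with $|\rho_{ij}|\ge3\ell r$ and no pair with $\rho_{ij}=0$. ∎

*Proof of Theorem 5.2(c).* For any $\alpha'>\alpha$ and large $n$, the event $\{i,j\}\in\hat E$ is a level-$\alpha'$ test of $\theta_{ij}=0$. Here $Y$ can be regarded as a randomisation drawn from its true conditional distribution. Apply Proposition 3.1 with $m=2$ and $k=1$, and let $\alpha'\downarrow\alpha$. For the event $j\in\hat S$, use Lemma A.2. Neither bound depends on the true distribution. ∎

*Proof of Corollary 5.3.* For large $n$, the class $\mathcal G_n(M)$ contains a network with an edge. If $c<1$, Theorem 5.2(c) with $\alpha\downarrow0$ shows that this edge is selected with probability tending to zero.

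If $c\ge1$, run the volume rule with $N=4\lfloor c'p/4\rfloor$ for a fixed $c'<1$, and with $z_\alpha=\tau(c')/2$. The proofs of (a) and (b) use only $n\asymp p$ and $N/p\to c'$. Both worst-case error probabilities thus have upper limit at most $\Phi(-\tau(c')/2)$. This tends to zero as $c'\uparrow1$, so it suffices to let $c'$ increase slowly enough with $n$. ∎
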